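# Superlinear Lower Bounds on the VC-Dimension of Smooth Networks with Arbitrarily Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a smooth two layer network can shatter superlinearly many points in its number of weights, however small the weights and inputs are required to be. With $k$ hidden units and $n\ge(\log k)^8$ inputs, the VC-dimension is $\Omega(nk\log\log k)$ on every neighbourhood of the origin. The bound holds for tanh and for every smooth activation function that is not a polynomial near zero, with an absolute constant. Earlier lower bounds in this setting were of order $nk$. For nonpolynomial analytic activations and $n\ge 2k$, the same bound holds on every open set of weights that contains a network with a decision boundary. Both results extend to gaussian radial basis functions. They follow from a general theorem, optimal up to a constant factor, in which a nonzero derivative of order $D$ yields $\Omega(\log D)$ shattered points per parameter.

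## 1 Introduction

The number of examples needed to learn a class of classifiers in the probably approximately correct (PAC) model is governed by its Vapnik-Chervonenkis (VC-) dimension [Blumer *et al.* 1989]. Neural networks are often trained with their weights kept small, or close to their initial values. It is natural to ask how far this reduces the VC-dimension.

**Definition 1** *Let $F$ be a class of real valued functions on $X$, and let $F_\theta$ consist of the indicator functions of the sets $\{x: f(x)>0\}$, $f\in F$. A finite subset of $X$ is* shattered *if $F_\theta$ induces all of its binary labellings. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(F_\theta)$.*

For unrestricted weights, superlinear bounds are well known. A tanh network with $W$ weights can imitate a threshold network and so attain $\Omega(W\log W)$ [Sakurai 1993, Maass 1994]. Deep sigmoidal networks attain $\Omega(W^2)$ [Koiran and Sontag 1997]. These constructions use large weights or inputs. There are also superlinear bounds for radial basis functions with unrestricted centres [Schmitt 2001] and for piecewise polynomial networks [Sakurai 1999, Bartlett *et al.* 2019].

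Lee, Bartlett and Williamson [Lee *et al.* 1995] considered tanh networks with $n$ inputs and $k$ hidden units whose weights and inputs lie in arbitrarily small neighbourhoods of the origin. They gave the lower bound $(k-1)(n+1)+1$, and asked whether a linear bound holds on every open set of weights for which decision boundaries exist. They relied on a general theorem asserting that the VC-dimension is at least the dimension of any manifold of parameters with distinct decision boundaries. That assertion needs further hypotheses, as the class $x\mapsto|x-a|^2$, of VC-dimension one, shows. A valid version was given in [Erlich *et al.* 1997], and a linear bound for small weights was proved again in [Lee *et al.* 1997].

To our knowledge, no superlinear bound has been obtained in this setting since. Later work on interpolation and local capacity [Madden and Thrampoulidis 2024, Grigsby and Lindsey 2024] also takes its lower bounds from the rank of a Jacobian matrix, which cannot exceed the number of parameters.

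We pass this limit by using derivatives of high order. Our main result, Theorem 8, gives the bound $\Omega(nk\log D)$ for $k$ units with nonzero $D$th derivatives, and $D$ can be taken of order $\log k/\log\log k$. For tanh networks with $W=k(n+2)+1$ weights we prove the following.

1. On every neighbourhood of the origin, the VC-dimension is $\Omega(W\log\log k)$ if $n\ge(\log k)^8$. This is $\Omega(W\log\log W)$ when $n$ is also at most polynomial in $k$.
2. On every open set of weights for which a decision boundary exists, it is $\Omega(W\log\log k)$ if $n\ge 2k$.
3. On every such open set it is at least $W-1$, for all $n\ge2$ and $k\ge3$. This answers the question of Lee, Bartlett and Williamson.

The first two results are asymptotic, and the thresholds on $k$ that our proof gives are very large.

Replica calculations for treelike networks predict that Hermite polynomial activations of high degree store many labels per weight [Zavatone-Veth and Pehlevan 2021], which suggests looking at Taylor terms of high degree. The difficulty is that, for small weights, these are swamped by the terms of lower degree. Cancelling the lower terms separately for each unit takes about $D$ units, and so loses more than it gains. We instead hold the *sum* of the lower terms fixed. Gromov's waist inequality shows that this is cheap, at a cost that does not depend on how large those terms are.

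## 2 Parametrized Function Classes

Logarithms are natural and $|\cdot|$ is the Euclidean norm. A function $f:A\times X\to\mathbf R$ defines the class $F=\{f(a,\cdot):a\in A\}$. We say that *a decision boundary exists* if $f(a,x)=0$ for some $(a,x)\in A\times X$.

**Definition 2** *The* pseudo-dimension *$\mathrm{Pdim}(F)$ is the supremum of those $d$ for which there are points $z_1,\dots,z_d$ and levels $r_1,\dots,r_d$ such that the vectors $(f(z_l)-r_l)_{l\le d}$, $f\in F$, meet all $2^d$ open orthants.*

The pseudo-dimension is unchanged by adding a fixed function to all members of $F$, or by multiplying them all by a nonzero constant. Clipping their values to an interval does not increase it. We will use three known theorems.

**Theorem 3 (Packing Bound [Haussler 1995])** *Let $0<\epsilon\le1$. Suppose that $M$ measurable functions from a probability space to $[0,1]$ have pairwise $L^1$ distances greater than $\epsilon$ and form a class of pseudo-dimension $d$. Then $M\le e(d+1)(2e/\epsilon)^d$.*

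**Theorem 4 (Waist Inequality [Gromov 2003]; see [Klartag 2017, Theorem 1.1])** *Let $\gamma_p$ be the standard gaussian measure on $\mathbf R^p$, and let $1\le h\le p$. Every continuous map $\mathbf R^p\to\mathbf R^h$ has a fibre $Y$ such that, for all $r>0$,*
$$\gamma_p\{x:\operatorname{dist}(x,Y)\le r\}\ge\gamma_h\{x:|x|\le r\}.$$

**Theorem 5 (Concentration [Talagrand 1995, Proposition 2.1.1])** *Let $E_0$ have probability $\delta>0$ in the product of $m$ copies of a probability space. The points at Hamming distance at least $\ell$ from $E_0$ have probability at most $\delta^{-1}e^{-\ell^2/m}$.*

Let $B$ and $S$ be the closed unit ball and the unit sphere of $\mathbf R^s$. Norms and inner products of functions on $S$ refer to the uniform probability measure $\mu$. The projection $\pi(\zeta)=\zeta/\max(1,|\zeta|)$ onto $B$ is 1-Lipschitz. Let $\nu$ be the image of $\gamma_s$ under $\pi$. Given a continuous $\varphi:B\times S\to\mathbf R$, put
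$$T_U(z)=\frac1{\sqrt m}\sum_{i=1}^m\varphi(u_i,z),\qquad U=(u_1,\dots,u_m)\in B^m.$$

The first lemma says that a packing argument for these sums survives the addition of a term of any size, provided that the term depends on only a few continuous functions of $U$.

**Lemma 6** *Let $1\le h\le m\le L$ with $L\ge10^8$, and let $\varphi$ be $L$-Lipschitz in its first argument. Suppose that every Borel set $E\subset B^m$ with $\nu^m(E)\ge3/4$ contains a set of at least $e^H$ points whose members satisfy*
$$\|T_U\|_4^4\le40,\qquad \|T_U-T_V\|_2\ge1\quad(U\ne V).\tag{1}$$
*Let*
$$G_U(z)=\Psi(\Phi(U),z)+T_U(z)+R_U(z),$$
*where $\Phi:B^m\to\mathbf R^h$ is continuous, $\Psi$ is arbitrary, and each $R_U$ is continuous with $\|R_U\|_\infty\le10^{-4}$. Then*
$$\mathrm{Pdim}\{G_U:U\in B^m\}\ge\frac1{13}\Big(H-1-18s\sqrt{mh}\,(\log L)^{3/2}\Big).$$

**Proof.** Put $r=L^{-2}$, and apply Theorem 4 to $(\zeta_1,\dots,\zeta_m)\mapsto\Phi(\pi(\zeta_1),\dots,\pi(\zeta_m))$. Since $\pi$ is 1-Lipschitz, there is a $y\in\mathbf R^h$ such that the compact set $E_0=\{U\in B^m:\operatorname{dist}(U,\Phi^{-1}(y))\le r\}$ satisfies
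$$\nu^m(E_0)\ge\gamma_h\big([-r/\sqrt h,r/\sqrt h]^h\big)\ge\big(r/(3\sqrt h)\big)^h\ge L^{-3h}.$$
Let $\ell=\lceil2\sqrt{mh\log L}\rceil\le3\sqrt{mh\log L}$. Let $E$ be the compact set of those $U$ that differ from a point of $E_0$ in at most $\ell$ of their $m$ components. By Theorem 5, $\nu^m(E)\ge1-L^{3h}L^{-4h}\ge3/4$.

Take an $r$-net of $B$ with at most $(3/r)^s\le L^{3s}$ points. Let $\mathcal C$ be the set of functions
$$\frac1{\sqrt m}\sum_{j=1}^{\ell}\big(\varphi(p_j,\cdot)-\varphi(q_j,\cdot)\big)$$
with all $p_j,q_j$ in the net. Then $\log|\mathcal C|\le6s\ell\log L\le18s\sqrt{mh}(\log L)^{3/2}$.

Given $U\in E$, choose $U''\in E_0$ differing from it in at most $\ell$ components. Then choose $U'\in\Phi^{-1}(y)$ with $|U'-U''|\le r$. By the Cauchy-Schwarz inequality, $\|T_{U'}-T_{U''}\|_\infty\le Lr$. Round the differing components of $U''$ and $U$ to the net, and pad with terms having $p_j=q_j$. This gives $c_U\in\mathcal C$ with
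$$\|T_{U''}-T_U-c_U\|_\infty\le2\sqrt m\,Lr\le2/\sqrt L.$$
Hence
$$\|G_{U'}-\Psi(y,\cdot)-c_U-T_U\|_\infty\le4\cdot10^{-4}.\tag{2}$$

Now take at least $e^H$ points of $E$ satisfying (1). At least $e^H/|\mathcal C|$ of them have the same $c_U=c$, and we keep only those. Write $[T]$ for $T$ clipped to $[-40,40]$. Then $\|T_U-[T_U]\|_2^2\le\|T_U\|_4^4/40^2\le1/40$. For distinct retained points, therefore,
$$\|[T_U]-[T_V]\|_2\ge0.68,\qquad\|[T_U]-[T_V]\|_1\ge0.68^2/80>0.005.$$
By (2), the functions $[G_{U'}-\Psi(y,\cdot)-c]$ have pairwise $L^1$ distances greater than $0.004$. Since $\Psi(y,\cdot)+c$ is a fixed function, their pseudo-dimension $d$ is at most $\mathrm{Pdim}\{G_U\}$. Rescale them to $[0,1]$ and apply Theorem 3 with $\epsilon=1/20000$. As $\log(2e/\epsilon)<12$, we obtain $H-\log|\mathcal C|\le1+13d$. $\square$

We next find a $\varphi$ for which $H$ is much larger than the number $sm$ of parameters. Let $D$ be even, and suppose that
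$$s\ge D^7,\qquad h=\binom{s+D-2}{D-2},\qquad h\sqrt s\le m\le2h\sqrt s.\tag{3}$$
Here $h$ is the dimension of the space of polynomials of degree at most $D-2$ in $s$ variables. Throughout, $D$ exceeds a sufficiently large absolute constant, and limits as $D\to\infty$ are uniform in $s$ and $m$ satisfying (3).

The spherical harmonics of degree $D$ on $S$ form a space of dimension $N=\binom{s+D-2}{D}+\binom{s+D-3}{D-1}$. We have $hs^2/D^2\le N\le s^D$ and $h\ge(s/D)^{D-2}\ge D^{6D-12}$, so
$$m/N\le2D^2s^{-3/2},\qquad(6D)^{2D}\le m\le s^D.\tag{4}$$
Let $P$ be the corresponding Gegenbauer polynomial, normalized by $P(1)=1$. It is even and has degree exactly $D$. For $u,v,z\in S$ it satisfies [Atkinson and Han 2012, Chapter 2]
$$\int P(u\cdot z)\,d\mu(z)=0,\qquad N\int P(u\cdot z)P(v\cdot z)\,d\mu(z)=P(u\cdot v),\tag{5}$$
$$P(u\cdot z)=\mathbf E\,(u\cdot z+\mathrm i\,u\cdot Y)^D,\tag{6}$$
where $Y$ is a uniformly random unit vector orthogonal to $z$. Define
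$$\varphi(u,z)=\sqrt N\,|u|^DP(u\cdot z/|u|),\qquad\varphi(0,z)=0.$$
This is a polynomial in $u$ and $z$.

**Lemma 7** *Under (3), $\varphi$ is $s^D$-Lipschitz in its first argument, and the packing hypothesis of Lemma 6 holds with $H=\frac{sm}{64}\log(D/2)-\log2$.*

**Proof.** By (6) and homogeneity, $\varphi(u,z)=\sqrt N\,\mathbf E(u\cdot z+\mathrm i\,u\cdot Y)^D$ for $u\in B$. The linear map $u\mapsto u\cdot z+\mathrm i\,u\cdot Y$ has norm one, so the Lipschitz constant is at most $D\sqrt N\le s^D$.

A coordinate of a random unit vector in $\mathbf R^q$ has $2p$th moment $\prod_{j=0}^{p-1}\frac{2j+1}{q+2j}\le(2p/q)^p$. Put $\eta=D/(s-1)$. Taking absolute values in (6) and using Minkowski's inequality in $L^{D/2}$ gives
$$|P(\tau)|\le\big(\tau^2+(1-\tau^2)\eta\big)^{D/2},\qquad|\tau|\le1.\tag{7}$$
Below, $\tau$ is distributed as a coordinate of a random point of $S$. Its density is at most $\frac12\sqrt s\,(1-\tau^2)^{(s-3)/2}$.

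Let $\kappa(u,v)=\langle\varphi(u,\cdot),\varphi(v,\cdot)\rangle$. By (5), $\kappa(u,v)$ is $|u|^D|v|^D$ times the value of $P$ at the cosine of the angle between $u$ and $v$. Thus, for fixed $u$ and $v\sim\nu$,
$$\mathbf E\kappa=0,\qquad|\kappa|\le|P(\tau)|,\qquad\mathbf E\kappa^2\le1/N.$$
We establish three properties of a random $V\sim\nu^m$.

*The second moment.* We have
$$\|T_V\|_2^2=1-\frac1m\sum_i(1-|v_i|^{2D})+\frac2m\sum_{i<j}\kappa(v_i,v_j).$$
The subtracted term is nonnegative and has mean at most $\gamma_s(B)$, which tends to zero. The summands of the last term are uncorrelated, so that term has second moment at most $2/N$. Hence $\|T_V\|_2^2\ge3/4$ with probability at least $0.95$.

*The fourth moment.* For fixed $z$ and $v\sim\nu$, the variable $\varphi(v,z)$ has mean zero and variance at most one. By (7), Minkowski's inequality and (4),
$$\mathbf E\varphi(v,z)^4\le N^2\,\mathbf E(\tau^2+\eta)^{2D}\le s^{2D}(4D/s+\eta)^{2D}\le(6D)^{2D}\le m.$$
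Therefore $\mathbf E\|T_V\|_4^4\le3+1$, and $\|T_V\|_4^4\le40$ with probability at least $0.9$.

*An exponential moment.* Let $\lambda=(s/8)\log(D/2)$, and note that $\eta\le s^{-1/2}$. If $\tau^2\le s^{-1/2}$, then (7) gives $\lambda|P(\tau)|\le\lambda(2s^{-1/2})^{D/2}\le1$.

If $s^{-1/2}<\tau^2<1$, put $y=\tau^2+(1-\tau^2)\eta$. Then $1-y=(1-\tau^2)(1-\eta)\ge(1-\tau^2)^2$, so
$$|P(\tau)|\log(D/2)\le y^{D/2}\sum_{j=1}^{D/2}\frac1j\le\sum_{j\ge1}\frac{y^j}j\le-2\log(1-\tau^2).$$
Thus $e^{\lambda|P(\tau)|}\le(1-\tau^2)^{-s/4}$ in this range, and
$$\mathbf E\big[e^{\lambda|P(\tau)|};\ \tau^2>s^{-1/2}\big]\le\sqrt s\,(1-s^{-1/2})^{(s-6)/4}\le e^{-\sqrt s/5}.$$
Use $e^x\le1+x+x^2$ in the first range and $e^x\le1+x+e^{|x|}$ in the second. For every $u\in B$ this gives
$$\mathbf E_v\,e^{\lambda\kappa(u,v)}\le1+\lambda^2/N+e^{-\sqrt s/5}.$$
By (3) and (4), both $m\lambda/N\le D^2\log D/(4\sqrt s)$ and $me^{-\sqrt s/5}\le e^{D\log s-\sqrt s/5}$ tend to zero. Consequently, for $u\sim\nu$ independent of $V$,
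$$\mathbf E_V\mathbf E_u\exp\Big(\lambda\sum_j\kappa(u,v_j)\Big)\le\exp\big(m\lambda^2/N+me^{-\sqrt s/5}\big)\le\tfrac1{10}e^{\lambda/8}.$$
So, with probability at least $0.9$, $V$ satisfies
$$\mathbf E_u\exp\Big(\lambda\sum_j\kappa(u,v_j)\Big)\le e^{\lambda/8}.\tag{8}$$

Call $V$ *good* if it has all three properties. The good points have measure at least $3/4$. Since $\langle T_U,T_V\rangle=m^{-1}\sum_{i,j}\kappa(u_i,v_j)$ and the $u_i$ are independent, (8) and Markov's inequality give, for good $V$,
$$\nu^m\{U:\langle T_U,T_V\rangle\ge1/4\}\le e^{-\lambda m/4}e^{\lambda m/8}=e^{-\lambda m/8}.\tag{9}$$

If $\nu^m(E)\ge3/4$, the good points of $E$ have measure at least $1/2$. Repeatedly select one of them, $V$, and discard the set in (9), which contains $V$. At least $\frac12e^{\lambda m/8}=e^H$ points can be selected. Any two of them satisfy $\|T_U-T_V\|_2^2\ge\frac34+\frac34-\frac12=1$. $\square$

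We can now prove the main result. It places no bounds on the sizes of the derivatives, and the units may all have different activation functions.

**Theorem 8** *There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$ be even, $k\ge D^{7D}$ and $n\ge Dk^{1/(D-2)}$. Let $\sigma_1,\dots,\sigma_k$ be $C^D$ near $0\in\mathbf R$, with $\sigma_i(0)=0$ and $\sigma_i^{(D)}(0)\ne0$. Let $g(z,t)$ be $C^1$ near the origin of $\mathbf R^n\times\mathbf R$, with $g(0,0)=0$ and $\partial_tg(0,0)\ne0$. Let $F$ consist of the functions*
$$(z,t)\mapsto g(z,t)+\sum_{i=1}^k\sigma_i(u_i\cdot z),$$
*where the parameter $(u_1,\dots,u_k)\in\mathbf R^{nk}$ and the input $(z,t)$ range over any neighbourhoods of the origin on which this expression is defined. Then*
$$\mathrm{VCdim}(F_\theta)\ge10^{-4}\,nk\log D.$$

**Proof.** Let $m=\lfloor k/4\rfloor\ge k/5$. After renumbering, $\sigma_i^{(D)}(0)$ has the same sign for all $i\le2m$. We will shatter with strict signs, so by negating the class we may assume that this sign is positive. Set $u_i=0$ for $i>2m$.

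*Removing degree $D-1$.* Let $\alpha_i$ and $\alpha_i'>0$ be the Taylor coefficients of $\sigma_i$ of degrees $D-1$ and $D$. As $D-1$ is odd, for each $j\le m$ the equation
$$\alpha_{2j-1}\rho_{2j-1}^{D-1}+\alpha_{2j}\rho_{2j}^{D-1}=0$$
has a nonzero real solution $(\rho_{2j-1},\rho_{2j})$. As $D$ is even, we can scale it so that $\alpha'_{2j-1}\rho_{2j-1}^D+\alpha'_{2j}\rho_{2j}^D=1$. Then
$$\psi_j(y):=\sigma_{2j-1}(\rho_{2j-1}y)+\sigma_{2j}(\rho_{2j}y)=Q_j(y)+y^D+o(y^D),\tag{10}$$
where $Q_j$ is a polynomial of degree at most $D-2$.

*Choosing a block size.* Write $h(s)=\binom{s+D-2}{D-2}$, and let $s$ be the largest integer with $h(s)\sqrt s\le m$. Since
$$h(D^7)D^{7/2}\le(D^7+1)^{D-2}D^{7/2}\le D^{7D}/5\le m,$$
we have $s\ge D^7$. Increasing $s$ by one multiplies $h(s)\sqrt s$ by $\frac{s+D-1}{s+1}\sqrt{1+1/s}\le2$, so (3) holds with $h=h(s)$. Also $(s/D)^{D-2}\le h\le k$, so $s\le n$.

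*One block.* For small $\varepsilon>0$, $U=(p_1,\dots,p_m)\in B^m$ and $z\in S$, let
$$K_U(z)=\sum_{j=1}^m\psi_j(\varepsilon^2p_j\cdot z).$$
Because $P$ is even and of degree $D$, there is a constant $\chi\ne0$ such that $\varphi(p,z)-\chi(p\cdot z)^D$ is a polynomial of degree at most $D-2$ in $z$. By (10),
$$\frac{\chi}{\varepsilon^{2D}\sqrt m}K_U=\Pi_U+T_U+R_U.$$
Here $\Pi_U$ is a polynomial in $z$ of degree at most $D-2$, whose coefficient vector $\Phi(U)\in\mathbf R^h$ is continuous in $U$. The remainder $R_U$ is continuous, and $\sup_U\|R_U\|_\infty\to0$ as $\varepsilon\to0$.

For every sufficiently small $\varepsilon$, Lemmas 6 and 7 therefore apply with $L=s^D$. Since $h\le m/\sqrt s$ and $D\le s^{1/7}$,
$$18s\sqrt{mh}\,(D\log s)^{3/2}\le18sm\,s^{-1/28}(\log s)^{3/2}\le sm.$$
Hence
$$\mathrm{Pdim}\{K_U\}\ge\frac1{13}\Big(\frac{sm}{64}\log(D/2)-2-sm\Big)\ge10^{-3}sm\log D.$$
Let $z_1,\dots,z_d\in S$ and $r_1,\dots,r_d$ witness this, with $d\ge10^{-3}sm\log D$. Each $r_l$ lies between two values taken by the class. So $|r_l|\le\sup_U\|K_U\|_\infty$, which tends to zero with $\varepsilon$.

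*Combining blocks.* Let $J=\lfloor n/s\rfloor\ge n/(2s)$, and let $\iota_1,\dots,\iota_J$ embed $\mathbf R^s$ as disjoint blocks of coordinates of $\mathbf R^n$. The map $(z,t)\mapsto(z,g(z,t))$ is a local diffeomorphism at the origin. So for small $\varepsilon$ there are numbers $t_{bl}$, tending uniformly to zero with $\varepsilon$, such that
$$g(\varepsilon\iota_bz_l,t_{bl})=-r_l\qquad(b\le J,\ l\le d).$$
Given any $U^b=(p_1^b,\dots,p_m^b)\in B^m$ for $b\le J$, set
$$u_i=\varepsilon\rho_i\sum_{b=1}^J\iota_bp_j^b\qquad(i\in\{2j-1,2j\},\ j\le m).$$
The resulting function takes the value $K_{U^b}(z_l)-r_l$ at the input $(\varepsilon\iota_bz_l,t_{bl})$. The $U^b$ can be chosen independently, so these $Jd$ inputs receive every pattern of strict signs. For small $\varepsilon$, all the inputs and parameters used lie in the prescribed neighbourhoods. Finally, $Jd\ge10^{-4}nk\log D$. $\square$

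Let $D(k)$ be the largest even integer $D$ with $D^{7D}\le k$.

**Corollary 9** *Let $k$ exceed a suitable absolute constant, and let $n\ge\frac12(\log k)^8$. If $g$, the $\sigma_i$ and $F$ are as in Theorem 8 with $D=D(k)$, then $\mathrm{VCdim}(F_\theta)\ge5\cdot10^{-5}\,nk\log\log k$.*

**Proof.** We have $D\sim\log k/(7\log\log k)$, so $\log D\ge\frac12\log\log k$ for large $k$. By the maximality of $D$,
$$Dk^{1/(D-2)}\le D(D+2)^{7(D+2)/(D-2)}=(1+o(1))D^8\le n.$$
Thus Theorem 8 applies. $\square$

The order of the bound in Theorem 8 cannot be improved under its hypotheses.

**Example 10** *Take $\sigma_i(y)=y^D$ and $g(z,t)=t$. For each input, the output is a polynomial of degree at most $D$ in $nk$ parameters, so $\mathrm{VCdim}(F_\theta)\le2nk\log_2(12D)$ [Anthony and Bartlett 1999, Theorem 8.3]. In the range of Theorem 8, this class therefore has VC-dimension $\Theta(nk\log D)$.*

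## 3 Two Layer Neural Networks

### 3.1 Tanh Activation Function

We state the definition and the reduction to Corollary 9 for a general activation, since they will be used again below.

**Definition 11** *A* two layer network *with $n$ inputs, $k$ hidden units and continuous activation $\sigma$ is the function*
$$f(a,x)=w_0+\sum_{i=1}^kw_i\,\sigma(v_i\cdot x+b_i),$$
*where $a\in\mathbf R^W$, $W=k(n+2)+1$, lists all the weights. The weights $w_0,b_1,\dots,b_k$ are the* offsets*. For nonempty open sets $A\subset\mathbf R^W$ and $X\subset\mathbf R^n$, $F$ denotes the class $\{f(a,\cdot):a\in A\}$ on $X$.*

The reduction sets aside one unit and one input direction to supply the levels. This device is taken from [Lee *et al.* 1995].

**Lemma 12** *Suppose that $f(a,x^0)=0$ for some $(a,x^0)\in A\times X$, and that $\sigma$ is $C^\infty$ near each $\beta_i=v_i\cdot x^0+b_i$. Let $q\le k$ exceed a suitable absolute constant, and put $D=D(q-1)$. Suppose that*
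$$w_i\,\sigma'(\beta_i)\,\sigma^{(D)}(\beta_i)\ne0\qquad(i\le q),\tag{11}$$
*and that $v_1,\dots,v_q$ are orthogonal to a subspace $Z\subset\mathbf R^n$ of dimension $p\ge(\log q)^8$. Then*
$$\mathrm{VCdim}(F_\theta)\ge10^{-5}pq\log\log q.$$
*If $x^0=0$, the shattering is achieved by varying only the $v_i$.*

**Proof.** Take a unit vector $e\in Z$. Replacing $(v_q,b_q)$ by $(v_q+\rho e,\ b_q-\rho\,e\cdot x^0)$ preserves $f(a,x^0)$ and adds $\rho w_q\sigma'(\beta_q)$ to the derivative of $f(a,\cdot)$ at $x^0$ along $e$. By choosing a small $\rho$, we may assume that this derivative is nonzero.

Put $g(z,t)=f(a,x^0+z+te)$ for $z\in Z\cap e^\perp$. For $i<q$ and small $u_i\in Z\cap e^\perp$, replace $(v_i,b_i)$ by $(v_i+u_i,\ b_i-u_i\cdot x^0)$. The output at $x^0+z+te$ becomes
$$g(z,t)+\sum_{i<q}w_i\big(\sigma(\beta_i+u_i\cdot z)-\sigma(\beta_i)\big).$$
Apply Corollary 9 with $q-1$ units in dimension $p-1$. No offset has been changed if $x^0=0$. $\square$

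**Theorem 13** *There are absolute constants $c>0$ and $k_0$ such that the following hold for $\sigma=\tanh$.*

*(a) If $0\in A$, $k\ge k_0$ and $n\ge(\log k)^8$, then*
$$\mathrm{VCdim}(F_\theta)\ge c\,nk\log\log k.$$

*(b) If $A$ and $X$ are any open sets for which a decision boundary exists, and $q=\min(k,\lfloor n/2\rfloor)\ge k_0$, then*
$$\mathrm{VCdim}(F_\theta)\ge c\,nq\log\log q.$$

**Proof.** Since tanh is analytic and not a polynomial, the set $\Omega_D=\{\beta:\sigma'(\beta)\sigma^{(D)}(\beta)\ne0\}$ is dense for every $D\ge1$.

For (a), take any $x^0\in X$, a small $\beta\in\Omega_{D(k-1)}$ and a small $\delta>0$. Put $v_i=0$, $b_i=\beta$ and $w_i=\delta$ for $1\le i\le k$, and $w_0=-k\delta\sigma(\beta)$. This parameter lies in $A$, and Lemma 12 applies with $q=k$ and $Z=\mathbf R^n$.

For (b), start with $(a,x^0)\in A\times X$ such that $f(a,x^0)=0$. An arbitrarily small change in the $w_i$ and $b_i$ gives (11), and a small change in $w_0$ restores $f(a,x^0)=0$. The orthogonal complement of $v_1,\dots,v_q$ has dimension at least $n/2\ge q\ge(\log q)^8$. Lemma 12 applies again. $\square$

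Part (b) is superlinear in $W$ whenever $k\to\infty$ with $k=O(n)$. For networks with many more units than inputs, the next theorem supplies a linear bound. It uses the following result [Ax 1971]: if $y_1,\dots,y_k$ are complex power series in $t$ without constant terms, linearly independent over $\mathbf Q$, then $y_1,\dots,y_k,e^{y_1},\dots,e^{y_k}$ generate a field of transcendence degree at least $k$ over $\mathbf C(t)$.

**Theorem 14** *Let $\sigma=\tanh$, $n\ge2$ and $k\ge3$. If $A$ and $X$ are any open sets for which a decision boundary exists, then $\mathrm{VCdim}(F_\theta)\ge W-1$.*

**Proof.** Write $a=(w_0,a')$ and $\partial_j=\partial/\partial x_j$. For $j<n$, let $\mathcal L_j=(\partial_nf)\partial_j-(\partial_jf)\partial_n$. Consider the vectors
$$\mathcal L_{j_1}\cdots\mathcal L_{j_r}\nabla_af(a,x)\in\mathbf R^W,\qquad r\ge0.\tag{12}$$
They are analytic in $(a',x)$ and do not depend on $w_0$. Where $\partial_nf\ne0$, the level set $\Gamma$ of $f(a,\cdot)$ through $x$ is locally an analytic hypersurface, and the $\mathcal L_j$ span its tangent spaces. So a vector $\omega$ is orthogonal to all the vectors (12) exactly when $\omega\cdot\nabla_af$ vanishes on $\Gamma$ near $x$.

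We exhibit one point at which the vectors (12) have rank $W-1$. Take $x=0$ and zero offsets. Let $w_k=-1$ and $v_k=e_n$. For $i<k$, let $w_i=1$ and $v_i=\lambda_ie_1$, where the $\lambda_i>0$ are linearly independent over $\mathbf Q$. Then $\partial_nf(a,0)=-1$. Write $\theta_i=\tanh(v_i\cdot x)$. Near zero, $\Gamma$ is a graph $x_n=\xi(x_1)$ on which
$$\theta_k=\theta_1+\dots+\theta_{k-1}.\tag{13}$$
If $\xi$ were linear, (13) would extend to all real $x_1$. This is impossible, because its right side tends to $k-1\ge2$. Thus Ax's theorem applies to $2\lambda_1x_1,\dots,2\lambda_{k-1}x_1,2\xi(x_1)$. In view of (13), it shows that $\xi,\theta_1,\dots,\theta_{k-1}$ are algebraically independent over $\mathbf C(x_1)$. Hence $x_1,\dots,x_n,\theta_1,\dots,\theta_{k-1}$ are algebraically independent on $\Gamma$.

A relation $\omega\cdot\nabla_af=0$ on $\Gamma$ has the form
$$c_0+\sum_{i=1}^kc_i\theta_i+\sum_{i=1}^k\ell_i(x)(1-\theta_i^2)=0,$$
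where the constants $c_i$ and the affine functions $\ell_i$ determine $\omega$. Substitute (13). The coefficient of $\theta_1\theta_2$ gives $\ell_k=0$, and the coefficients of $\theta_i^2$ then give $\ell_i=0$ for $i<k$. Finally $c_0=0$, and $c_i=-c_k$ for $1\le i<k$. The relations form a space of dimension one, so the rank is $W-1$.

Some minor of order $W-1$ of the vectors (12), multiplied by $\partial_nf$, is therefore a nonzero analytic function of $(a',x)$. It is nonzero on a dense set. Choose $(a',x)$ in this set close to a given zero of $f$ in $A\times X$, and choose $w_0$ so that $f(a,x)=0$. Then $(a,x)\in A\times X$, and $f(a,\cdot)$ has $W-1$ zeros in $X$ at which the gradients $\nabla_af$ are linearly independent. By the inverse function theorem, the outputs at these points fill a neighbourhood of $0\in\mathbf R^{W-1}$ as the parameter varies in $A$. So the points are shattered, as in Lemma 9 of [Lee *et al.* 1995]. $\square$

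The condition $n\ge2$ is necessary. For $n=1$, the networks with all $w_iv_i>0$ form an open set of increasing functions, which has VC-dimension at most one.

### 3.2 Other Activation Functions

The superlinear bounds need no oddness, analyticity or uniqueness of weights.

**Theorem 15** *Theorem 13(a) holds for every continuous $\sigma$ that is $C^\infty$ near zero and is not a polynomial on any neighbourhood of zero. Theorem 13(b) holds for every $C^\infty$ function $\sigma$ that is not a polynomial on any open interval. The constants $c$ and $k_0$ do not depend on $\sigma$.*

**Proof.** Suppose that $\sigma$ is smooth and not a polynomial on an open interval. Then $\sigma^{(D)}$ has no zero on some subinterval, and $\sigma'$ cannot vanish identically there. So the interval meets $\Omega_D$. The proof of Theorem 13(a) used only that $\Omega_D$ meets every neighbourhood of zero. The proof of (b) used only that $\Omega_D$ is dense. $\square$

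Both parts apply to every nonpolynomial real analytic activation, including the standard sigmoid, arctan, softplus and the exponential.

### 3.3 Radial Basis Functions

**Definition 16** *A $k$-term* gaussian radial basis function *on $\mathbf R^n$ is*
$$f(a,x)=\sum_{i=1}^kw_ie^{-|x-c_i|^2},$$
*where $a\in\mathbf R^{k(n+1)}$ lists the coefficients $w_i$ and the centres $c_i$.*

The bound stated in [Lee *et al.* 1995] for this class is $kn-n$. The superlinear bound of [Schmitt 2001] allows the centres to be placed freely. In the next theorem they may be confined to arbitrarily small balls.

**Theorem 17** *Both parts of Theorem 13 hold for $k$-term gaussian radial basis functions with parameters in an open set $A\subset\mathbf R^{k(n+1)}$ and inputs in a nonempty open set $X\subset\mathbf R^n$.*

**Proof.** For $x^0\in X$, put $\omega_i=w_ie^{-|x^0-c_i|^2}$. Then
$$f(a,x^0+y)=e^{-|y|^2-2x^0\cdot y}\sum_{i=1}^k\omega_ie^{2c_i\cdot y}.$$
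The first factor is positive, and $(w_i,c_i)\mapsto(\omega_i,2c_i)$ is a homeomorphism. The thresholded class is therefore that of a network with exponential activation, zero offsets, its other weights in an open set, and inputs $y$ in a neighbourhood of zero.

For (a), take all $c_i=0$, with small nonzero $\omega_i$ summing to zero. For (b), take $x^0$ on a decision boundary, so that $\sum_i\omega_i=0$. Move $(\omega_i)$ slightly within this hyperplane to make every $\omega_i$ nonzero. In both cases Lemma 12 applies at $y=0$, with $q$ and $Z$ chosen as in Theorem 13, and it leaves the offsets equal to zero. $\square$

## 4 Conclusions

Restricting the weights and inputs of a smooth two layer network to small neighbourhoods does not reduce its VC-dimension to the order of its number of parameters. For example, with $n=k$, every open set of weights for which a decision boundary exists gives a tanh network VC-dimension $\Omega(W\log\log W)$. PAC-learning such a class therefore needs a superlinear number of examples. The margins in our construction shrink with the neighbourhoods, so there is no conflict with margin bounds in terms of the size of the weights [Bartlett 1998].

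Two questions remain open. First, although Theorem 8 is optimal under its hypotheses, we have no matching upper bound for tanh. The general bound of [Karpinski and Macintyre 1997] is $O(W^2k^2)$, and we do not know whether arbitrarily small weights allow $\Omega(W\log W)$. Second, we do not know whether the VC-dimension is superlinear on every open set when the number of hidden units is much larger than the number of inputs.

## References

[Anthony and Bartlett 1999] M. Anthony and P.L. Bartlett, *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[Atkinson and Han 2012] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Lecture Notes in Mathematics 2044, Springer, 2012.

[Ax 1971] J. Ax, "On Schanuel's Conjectures", *Annals of Mathematics*, 93, pp. 252-268, 1971.

[Bartlett 1998] P.L. Bartlett, "The Sample Complexity of Pattern Classification with Neural Networks: The Size of the Weights is More Important than the Size of the Network", *IEEE Transactions on Information Theory*, 44, pp. 525-536, 1998.

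[Bartlett *et al.* 2019] P.L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and Pseudodimension Bounds for Piecewise Linear Neural Networks", *Journal of Machine Learning Research*, 20, no. 63, 2019.

[Blumer *et al.* 1989] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Learnability and the Vapnik-Chervonenkis Dimension", *Journal of the ACM*, 36, pp. 929-965, 1989.

[Erlich *et al.* 1997] Y. Erlich, D. Chazan, S. Petrack and A. Levy, "Lower Bound on VC-Dimension by Local Shattering", *Neural Computation*, 9, pp. 771-776, 1997.

[Grigsby and Lindsey 2024] J.E. Grigsby and K. Lindsey, "On Functional Dimension and Persistent Pseudodimension", arXiv:2410.17191, 2024.

[Gromov 2003] M. Gromov, "Isoperimetry of Waists and Concentration of Maps", *Geometric and Functional Analysis*, 13, pp. 178-215, 2003.

[Haussler 1995] D. Haussler, "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension", *Journal of Combinatorial Theory, Series A*, 69, pp. 217-232, 1995.

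[Karpinski and Macintyre 1997] M. Karpinski and A. Macintyre, "Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks", *Journal of Computer and System Sciences*, 54, pp. 169-176, 1997.

[Klartag 2017] B. Klartag, "Convex Geometry and Waist Inequalities", *Geometric and Functional Analysis*, 27, pp. 130-164, 2017.

[Koiran and Sontag 1997] P. Koiran and E.D. Sontag, "Neural Networks with Quadratic VC Dimension", *Journal of Computer and System Sciences*, 54, pp. 190-198, 1997.

[Lee *et al.* 1995] W.S. Lee, P.L. Bartlett and R.C. Williamson, "Lower Bounds on the VC Dimension of Smoothly Parameterized Function Classes", *Neural Computation*, 7, pp. 1040-1053, 1995.

[Lee *et al.* 1997] W.S. Lee, P.L. Bartlett and R.C. Williamson, "Correction to 'Lower Bounds on the VC-Dimension of Smoothly Parametrized Function Classes'", *Neural Computation*, 9, pp. 765-769, 1997.

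[Maass 1994] W. Maass, "Neural Nets with Superlinear VC-Dimension", *Neural Computation*, 6, pp. 877-884, 1994.

[Madden and Thrampoulidis 2024] L. Madden and C. Thrampoulidis, "Memory Capacity of Two Layer Neural Networks with Smooth Activations", *SIAM Journal on Mathematics of Data Science*, 6, 2024.

[Sakurai 1993] A. Sakurai, "Tighter Bounds of the VC-Dimension of Three-layer Networks", In *Proceedings of the World Congress on Neural Networks*, 1993.

[Sakurai 1999] A. Sakurai, "Tight Bounds for the VC-Dimension of Piecewise Polynomial Networks", In *Advances in Neural Information Processing Systems 11*, 1999.

[Schmitt 2001] M. Schmitt, "Radial Basis Function Neural Networks Have Superlinear VC Dimension", In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, 2001.

[Talagrand 1995] M. Talagrand, "Concentration of Measure and Isoperimetric Inequalities in Product Spaces", *Publications Mathématiques de l'IHÉS*, 81, pp. 73-205, 1995.

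[Zavatone-Veth and Pehlevan 2021] J.A. Zavatone-Veth and C. Pehlevan, "Activation Function Dependence of the Storage Capacity of Treelike Neural Networks", *Physical Review E*, 103, L020301, 2021.
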